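# Minimax Recovery of Transport Trajectories for Distribution-Valued Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate, in probability, for recovering an individual trajectory in the transport model of Zhou and Müller. Each of $n$ subjects is seen at $N$ uniformly distributed times, through $m$ draws from the distribution induced by the current transport. The characteristic transport has a known norm and a mean displacement with integrable reciprocal. Its scalar multiplier has a covariance with $r\ge2$ bounded derivatives, uniformly bounded eigenfunctions and eigenvalues $O(k^{-a})$. For classes with sufficiently large constants, we obtain upper and lower bounds that match without logarithmic factors for all $n$, $N$ and $m$, including $m=1$. The predictor is tuned with the class parameters and needs no eigengaps. When $a>r+1$ there are three regimes: pooling subjects does not improve the rate, pooling gives a partial gain, or the rate is the same as for known eigenfunctions. We also give an upper bound for arbitrary eigenvalues.

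## 1 Introduction

One purpose of functional principal component analysis is to reconstruct a discretely observed trajectory by borrowing information from other subjects (Yao et al. 2005). Zhou and Müller (2023) extended this approach to processes whose values are univariate distributions. They replace distributions by optimal transports and model the $i$th trajectory as
$$T_i(t)=U_i(t)\odot T_{i0},$$
where $U_i$ is a scalar process, $T_{i0}$ is a random transport and $\odot$ is the multiplication of Zhu and Müller (2023). Their main result, Theorem 2, bounds the integrated squared Wasserstein error of a predictor by
$$O_P\Big(\sum_{k\le J}\mathrm{gap}_k^{-2}\Big\{\frac{\log n}{n}\Big(1+\frac1{N^2h^2}\Big)+h^4+\tau^2\Big\}+\frac JN+\sum_{k>J}\lambda_k\Big).\tag{1}$$
Here $\lambda_k$ and $\mathrm{gap}_k$ are the eigenvalues and eigengaps of the twice differentiable covariance of $U_i$, $h$ is a bandwidth and $\tau$ is the error of the estimated transports. For $\lambda_k\asymp k^{-a}$ and negligible $\tau$ they obtain the rate $(\log n/n)^{(a-1)/(3a+1)}+N^{-(a-1)/a}$.

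The theory for real-valued functional data has since been sharpened. Zhou et al. (2025) bound the error of eigenfunctions with diverging index. Yan and Yao (2026) obtain minimax rates for eigenfunctions and principal subspaces under eigengap and sub-Gaussian conditions, and Bourarach et al. (2026) treat eigenfunctions on common grids. These results concern population quantities. For a single function and a known basis, optimal reconstruction from random exact values is understood (Wasilkowski and Woźniakowski 2007, Krieg 2019). Recovering transport trajectories differs in three ways: the basis must be learned, the noise may be arbitrarily small, and each subject has an unknown transport $T_{i0}$.

Our goal is the exact rate for this problem. Let the covariance have $r$ bounded derivatives, let $\lambda_k\lesssim k^{-a}$, and put
$$b=a-1,\qquad \gamma=\frac{rb}{r+b},\qquad \rho_s(x)=x^{-s}+(xm)^{-s/(s+1)}.$$
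Under the assumptions of Section 4.1, which include bounded eigenfunctions and a known norm of $T_{i0}$, we show that the minimax rate is $\rho^*+\tau^2$, where
$$\rho^*=\min\{\rho_r(N),\ \rho_b(N)+\rho_\gamma(nN)\}.\tag{2}$$
The terms $\rho_r(N)$ and $\rho_b(N)$ are the familiar rates for smoothing one curve and for reconstruction in a known eigenbasis. The term $\rho_\gamma(nN)$ is the cost of learning the basis. To our knowledge it is new also for real-valued curves. For example, let $r=2$, $a=5$ and $N=n$, with exactly observed transports. Then (1) gives $(\log n/n)^{1/4}$, separate smoothing gives $n^{-2}$, and the minimax rate is $n^{-8/3}$.

The pooled step resembles completion of a matrix whose effective rank $J$ grows polynomially. The usual bounds for noisy completion do not vanish with the noise (Koltchinskii et al. 2011). The closest method is that of Kelner et al. (2023), who repeatedly split a residual into a small part and a flat part while discarding some rows and columns. For incoherent matrices they use $J^{2+o(1)}$ entries per row and lose a factor $J^{1.5+o(1)}$ in the error. We borrow their splitting idea and combine it with a ridge regression that keeps every time point and loses no power of $J$.

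Several other tools are borrowed. Multilevel correction of residuals follows Krieg (2019). Grothendieck factorization was used to regularize sparse random matrices by Le et al. (2017), and removal of points with high leverage goes back to Dunagan and Vempala (2004). Our estimator of $T_{i0}$ is a minimum distance estimator in the spirit of Yatracos (1985).

Section 2 collects facts about transports. The model and the estimators are described in Section 3, and the results are stated in Section 4. All proofs are in the Supplement, which follows the concluding remarks.

## 2 Reducing transports to scalars

Let $\mathcal T$ be the set of non-decreasing maps of $[0,1]$ into itself, identified when equal almost everywhere. Each $T\in\mathcal T$ is the quantile function of the distribution $T\#\mathrm{Unif}$, and $d_W(S,T)=\int_0^1|S-T|$ is the 1-Wasserstein distance. The space $(\mathcal T,d_W)$ is compact. With $T^{-1}$ the generalized inverse,
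$$\alpha\odot T=(1-\alpha)\,\mathrm{id}+\alpha T,\qquad(-\alpha)\odot T=\alpha\odot T^{-1},\qquad 0\le\alpha\le1.$$

Define the mean displacement $\theta(T)=\int_0^1\{T(u)-u\}\,du\in[-1/2,1/2]$. It is 1-Lipschitz for $d_W$.

**Proposition 1.** *For $S,T\in\mathcal T$ and $\alpha,\alpha'\in[-1,1]$, we have $\theta(\alpha\odot T)=\alpha\theta(T)$ and*
$$d_W(\alpha\odot S,\alpha'\odot T)\le|\alpha-\alpha'|\,d_W(S,\mathrm{id})+|\alpha'|\,d_W(S,T).$$

Zhou and Müller (2023) use the sign of $\theta(T)$. We use its value, which is linear in the multiplier and can be estimated without bias from a single draw.

## 3 Estimating transport processes

### 3.1 Transport model

The trajectories are $T_i(t)=U_i(t)\odot T_{i0}$, for $t\in[0,1]$ and $i=1,\dots,n$. Subject $i$ is visited at times $t_{i1},\dots,t_{iN}$. Let $T^{(m)}_{ij}$ be the empirical quantile function of $m$ independent draws from $T_i(t_{ij})\#\mathrm{Unif}$. We allow $m=\infty$, meaning that $T_{ij}^{(\infty)}=T_i(t_{ij})$.

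The data are $(t_{ij},\hat T_{ij})$, where $\hat T_{ij}\in\mathcal T$ differs from $T^{(m)}_{ij}$ by a preprocessing error of size $\tau$. Raw samples correspond to $\tau=0$. General estimated transports, as in (1), correspond to $m=\infty$. The loss of a predictor $\hat T_i$ is
$$\mathcal L_i=\int_0^1d_W\{\hat T_i(t),T_i(t)\}^2\,dt.$$

Put $\theta_i=\theta(T_{i0})$, $V_i=\theta_iU_i$ and $Y_{ij}=\theta(\hat T_{ij})$. By Proposition 1, $Y_{ij}$ is a measurement of $V_i(t_{ij})$. We estimate $V_i$ from the first $\lfloor N/2\rfloor$ visits and the transport from the others. We write $\|\cdot\|$ for the $L^2[0,1]$ norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

### 3.2 Estimators for the scalar processes

Let $B=B_K$ be the vector of the $rK$ orthonormal piecewise Legendre polynomials of degree less than $r$ on $K$ equal intervals. At most $r$ of them are nonzero at any point, and
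$$|B(t)|^2\le r^2K,\qquad\{B(t)^\top y\}^2\le r^3K|y|_\infty^2.\tag{3}$$
Given a coefficient vector $\hat X_i$ and a block of $q$ unused visits, define
$$\hat R_i=\frac1q\sum_{j\in\text{block}}\{Y_{ij}-\hat X_i^\top B(t_{ij})\}B(t_{ij}).\tag{4}$$

*Separate estimator.* Let $K$ be a power of two and $Q=\lfloor N/(4K)\rfloor$. Start from $\hat V_i=0$. For $l=0,\dots,\log_2K$, express $\hat V_i$ in the basis $B_{2^l}$, compute (4) from $Q2^l$ unused visits, and add $\hat R_i^\top B_{2^l}$ to $\hat V_i$.

*Pooled estimator.* Choose $K$, a target accuracy $\epsilon\in(0,1/2]$ and $\delta\in(0,1/12)$. Let $L=\lceil\log_2(1/\epsilon)\rceil$ and relabel the subjects at random. Start from the active set $I=\{1,\dots,n\}$ and $\hat X=0$. Data matrices have one row for each active subject. For $\ell=L,L-1,\dots,1$, set
$$\epsilon_\ell=2^\ell\epsilon,\quad p=\frac{\delta}{\ell(\ell+1)},\quad q=\Big\lfloor\frac N{4\ell(\ell+1)}\Big\rfloor,\quad\eta=\frac{2(\epsilon_\ell+1/m)(1+K/n)}{\delta q},\quad\mu=\frac{48r^2\eta}{p^3},$$
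and perform the following steps.

1. Compute $\hat R$ from $q$ unused visits per subject. Find a matrix $F$ with $\|F\|_F^2\le n\epsilon_\ell$ and probability vectors $\pi,\pi'$ such that
$$\{x^\top(\hat R-F)y\}^2\le36r^3n^2K\eta p^{-2}\sum_i\pi_ix_i^2\sum_k\pi_k'y_k^2\quad\text{for all }x,y.\tag{5}$$
This is a semidefinite feasibility problem. If it has no solution, stop and return zero. Otherwise remove from $I$ all $i$ with $\pi_i>1/(pn)$.

2. Put $W=\hat X+F$, $G=\mu\mathbf I+n^{-1}\sum_{i\in I}W_iW_i^\top$ and $\Upsilon=\log\det(G/\mu)$. While some $i\in I$ has $W_i^\top G^{-1}W_i>\Upsilon/p$, remove one such $i$ and update $G$. The value of $\Upsilon$ stays fixed.

3. Compute (4) from $q$ further unused visits and call the result $\hat R'$. With $H=n^{-1}WG^{-1}W^\top$, replace $\hat X$ by $H(\hat X+\hat R')$.

Return $\hat V_i=\hat X_i^\top B$ for $i\in I$, and $\hat V_i=0$ otherwise. Step 3 shrinks along the principal components of $W$, so no individual eigenfunction has to be identified.

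### 3.3 Estimators for the transports

For piecewise linear increasing bijections $S,T$ of $[0,1]$ with rational vertices, define
$$f_{S,T}(\alpha,x)=\int_0^x\operatorname{sign}\big[(S-T)\{(\alpha\odot T)^{-1}(y)\}\big]\,dy,\qquad\alpha,x\in[0,1].$$
Let $\mathcal W$ be the countable class of these functions.

Fix a subject and omit its index. Let $\kappa=d_W(T_0,\mathrm{id})$ and $e=2(\epsilon/\delta)^{1/2}$. If $\|\hat V\|\le24e/\sqrt\delta$, predict $\hat T(t)=\mathrm{id}$. Otherwise choose $s\in\{-1,1\}$ with $\|(s\hat V)_+\|\ge\|\hat V\|/\sqrt2$. Let $\bar v$ be the smallest nonnegative number with $\|(s\hat V-\bar v)_+\|\le e$, and put
$$v=\min\{(s\hat V)_+,\bar v\},\qquad\alpha=v/\bar v,\qquad\alpha_j=\alpha(t_j).$$
Using the last $q_0=\lceil N/2\rceil$ visits, define
$$\mathcal D(S)=\sup_{f\in\mathcal W}\Big|\frac1{q_0}\sum_j\alpha_j\int_0^1\big[f\{\alpha_j,\hat T_j(u)\}-f\{\alpha_j,(\alpha_j\odot S)(u)\}\big]du\Big|.$$
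Let $(\hat\sigma,\hat T_0)$ minimize $\mathcal D(\sigma\odot T)$ over $\sigma\in[0,1]$ and $T\in\mathcal T$ with $d_W(T,\mathrm{id})=\kappa$. A minimizer exists by compactness. The predictor is
$$\hat T(t)=\hat U(t)\odot\hat T_0,\tag{6}$$
where $\hat U$ is $\hat\sigma s\hat V/\bar v$ truncated to $[-1,1]$.

## 4 Theoretical results

### 4.1 General assumptions

Fix an integer $r\ge2$ and constants $A\ge1$, $\kappa\in(0,1/2)$ and $\tau\in[0,1]$.

**Assumption 1.** The pairs $(U_i,T_{i0})$ are i.i.d. The process $U_i$ is jointly measurable, takes values in $[-1,1]$ and is independent of $T_{i0}$. The norm $d_W(T_{i0},\mathrm{id})=\kappa$ is known, and $\mathbb E|\theta_i|^{-1}\le A$.

**Assumption 2.** The partial derivatives of $C(s,t)=\mathbb E\{U_i(s)U_i(t)\}$ up to order $r$ are bounded by $A$. Orthonormal eigenfunctions $\phi_k$ for its positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ can be chosen with $\|\phi_k\|_\infty\le A$.

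**Assumption 3.** The subjects, together with their data, are exchangeable. There is a $\sigma$-field $\mathcal F_0$ for which all $(U_i,T_{i0})$ are measurable and given which the following holds. The triples $(t_{ij},T^{(m)}_{ij},\hat T_{ij})$ are independent, and identically distributed in $j$ for each $i$. The times are uniform on $[0,1]$, and $T_{ij}^{(m)}$ is generated as in Section 3.1. Finally, unconditionally, $\mathbb E\,d_W(\hat T_{ij},T^{(m)}_{ij})^2\le\tau^2$.

For $r=2$, Assumption 2 and the moment condition on $\theta_i$ are those of Zhou and Müller (2023). We do not need their eigengaps, link function or small-ball condition.

Our setting is more specific than theirs in two respects. First, they preselect the common norm of $T_{i0}$ for identifiability but state (1) in terms of an upper bound for it, whereas we use its value. Second, we control preprocessing errors by a second moment and conditional independence, whereas they use a first moment. Assumption 3 holds with $\tau=0$ for raw samples. It also permits centering at a barycenter estimated from separate visits, which are then included in $\mathcal F_0$.

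### 4.2 Rates of convergence

The eigenvalues enter through the concave non-decreasing function
$$\Psi(x)=\sum_kx\log(1+\lambda_k/x),\qquad\Psi(0)=0.$$
Write $\xi=(1+K/n)/N$.

**Theorem 1.** *Under Assumptions 1–3, there are $c,M>0$, depending only on $r,A,\delta$, with the following property. If $L^2\le cN$ and*
$$K^{-r}+\tau^2+\frac1{Nm}+\Psi(\xi/m)+\max_{1\le\ell\le L}\ell^{10}2^{-\ell}\Psi(2^\ell\epsilon\xi)\le c\epsilon,\tag{7}$$
*then predictor (6) with the pooled estimator satisfies $\mathbb P(\mathcal L_i>M\epsilon)\le12\delta$ for every $i$.*

The following consequence has the same form as (1).

**Corollary 1.** *Under Assumptions 1–3, let $J,K\ge1$ be such that $J\xi\log^{11}(2KN)$ is below a small constant depending on $r,A,\delta$. For a suitable $\epsilon$, with probability at least $1-12\delta$,*
$$\mathcal L_i\lesssim K^{-r}+\tau^2+\frac{J(1+K/n)\log(2Nm)}{Nm}+\sum_{k>J}\lambda_k.$$
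*The third term is zero when $m=\infty$.*

The eigengaps have disappeared, and the term that replaces $J/N$ vanishes as $m\to\infty$. For polynomial decay, Theorem 1 loses no logarithms. Let $a>1$, and let $\mathcal P$ be the class of all distributions that satisfy Assumptions 1–3 and $\lambda_k\le Ak^{-a}$.

**Theorem 2.** *There is a predictor, tuned with $r,a,A,\kappa,\tau$ and the sample sizes, such that*
$$\mathcal L_i=O_P(\rho^*+\tau^2)$$
*uniformly over $\mathcal P$, $n,N\ge1$, $1\le m\le\infty$ and $\tau\in[0,1]$. The rate $\rho_r(N)+\tau^2$ is attainable under Assumptions 1–3 alone. If $\kappa$ is unknown, both statements hold with $1/N$ added to the rate.*

**Theorem 3.** *There are $A_0,c>0$, depending only on $r,a,\kappa$, such that for $A\ge A_0$ and all $n,N,m,\tau$ as above,*
$$\inf_{\hat T_i}\ \sup_{\mathcal P}\ \mathbb P\{\mathcal L_i\ge c(\rho^*+\tau^2)\}\ge1/10.$$
*If $a>r+1$ and $\tau=0$, this remains true on the subclass where $\lambda_1=1/4$ and $\lambda_k=c_0k^{-a}$ for $k\ge2$, for a suitable constant $c_0>0$.*

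Thus, for $a>r+1$, known eigenvalues with regular gaps do not improve the rate. The bound (1) is always at least of order $1/N+\tau^2$. In the corresponding case $r=2$, $m=\infty$, Theorem 2 gives at most $N^{-2}+\tau^2$, or $N^{-1}+\tau^2$ if $\kappa$ is unknown.

Comparing the terms of (2) yields two phase transitions.

**Corollary 2.** *Let $a>r+1$, $A\ge A_0$ and $\tau=0$. The minimax rate over $\mathcal P$ is as follows.*

- *If $m=\infty$,*
$$\rho^*\asymp\begin{cases}N^{-r},&n\le N^{r/b},\\(nN)^{-rb/(r+b)},&N^{r/b}\le n\le N^{b/r},\\N^{-b},&n\ge N^{b/r}.\end{cases}$$
- *If $m\ge1$ is fixed,*
$$\rho^*\asymp\begin{cases}N^{-r/(r+1)},&n\le N^{r/\{b(r+1)\}},\\(nN)^{-rb/(rb+r+b)},&N^{r/\{b(r+1)\}}\le n\le N^{b/(ra)},\\N^{-b/a},&n\ge N^{b/(ra)}.\end{cases}$$

For $r=2$ and $a>3$, the rate $N^{-(a-1)/a}$ is therefore attained with one draw per visit once $n\ge N^{(a-1)/(2a)}$. Obtaining it from (1) requires $n$ of order at least $N^{(3a+1)/a}$ and a diverging number of draws.

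## 5 Concluding Remarks

The rate (2) can be read as a parameter count. Accuracy $\epsilon$ requires $J=\epsilon^{-1/b}$ principal components, each described by $K=\epsilon^{-1/r}$ coefficients. A subject can estimate its own $K$ coefficients. Alternatively, it can estimate $J$ scores and share the cost of $JK$ coefficients with the other subjects. Up to constants, recovery is possible exactly when
$$N\min(1,m\epsilon)\gtrsim\min\{K,\ J+JK/n\}.$$

Like (1), our bounds hold in probability, and we make no claim about expected loss. The predictor does not adapt to $r$ and $a$, and an unknown barycenter is covered only through $\tau$. The lower bounds use non-Gaussian processes, so they leave open the rate for a Gaussian latent process.

## Supplement: Proofs

Constants implied by $\lesssim$ may depend on $r,A,\delta$, and in the proofs of Theorems 2 and 3 also on $a,\kappa$. In Sections S.1–S.3 they do not depend on the constant $c$ in (7).

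### S.1 Auxiliary results

We use four standard facts.

**(F1)** *Grothendieck factorization* (Pisier 2012, Theorem 2.1). If a real matrix $D$ satisfies $|x^\top Dy|\le\Gamma|x|_\infty|y|_\infty$ for all $x,y$, then there are probability vectors $\pi,\pi'$ with $(x^\top Dy)^2\le4\Gamma^2\sum\pi_ix_i^2\sum\pi'_ky_k^2$ for all $x,y$.

**(F2)** *Symmetrization and contraction* (Boucheron et al. 2013, Section 11.3). Let $D_i$ be independent integrable vectors, $\varepsilon_i$ independent random signs, and let $y$ range over a bounded set. Then
$$\mathbb E\sup_y\sum_i(|D_i^\top y|-\mathbb E|D_i^\top y|)\le2\,\mathbb E\sup_y\sum_i\varepsilon_iD_i^\top y.$$

**(F3)** *Dudley's inequality* (Vershynin 2018, Theorem 8.1.3). Suppose a centered process on a countable metric space has sub-Gaussian increments and vanishes at one point. Its expected absolute supremum is at most a constant times $\int_0^\infty\{\log\mathcal N(z)\}^{1/2}dz$, where $\mathcal N$ is the covering number.

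**(F4)** (Vershynin 2018, Theorem 4.4.5.) For an absolute constant $M_0$, a $J\times K$ matrix of independent random signs with $J\le K$ has squared operator norm at most $M_0K$ with probability at least $1-2e^{-K}$.

*Proof of Proposition 1.* Reflection in the diagonal preserves areas, so $d_W(S^{-1},T^{-1})=d_W(S,T)$ and $\theta(T^{-1})=-\theta(T)$. This gives the first claim and $d_W(\alpha'\odot S,\alpha'\odot T)=|\alpha'|d_W(S,T)$. Also $d_W(\alpha\odot S,\alpha'\odot S)\le|\alpha-\alpha'|d_W(S,\mathrm{id})$. This is an equality if the signs agree, and otherwise follows by passing through $\mathrm{id}$. ∎

Define $X_i=\mathbb E\{Y_{ij}B(t_{ij})\mid\mathcal F_0\}$ and $\bar V_i=X_i^\top B$. Let $\Pi_K$ be the projection onto the span of $B$.

**Lemma 1.** *We have $\mathbb E\{Y_{ij}-V_i(t_{ij})\}^2\le2\tau^2+1/(2m)$, and*
$$\mathbb E\|V_i-\Pi_KV_i\|^2\lesssim K^{-r},\qquad\mathbb E\|V_i-\bar V_i\|^2\lesssim K^{-r}+\tau^2.$$

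*Proof.* Given $\mathcal F_0$ and $t_{ij}$, the variable $\theta(T^{(m)}_{ij})$ has mean $V_i(t_{ij})$ and variance at most $1/(4m)$. It differs from $Y_{ij}$ by at most $d_W(\hat T_{ij},T_{ij}^{(m)})$. This proves the first claim and, by Bessel's inequality, $\mathbb E\|\bar V_i-\Pi_KV_i\|^2\le\tau^2$.

Next,
$$\mathbb E\|U_i-\Pi_KU_i\|^2=\int\big[C(t,t)-\{\Pi_KC(\cdot,t)\}(t)\big]dt.$$
The operator $\Pi_K$ has norm at most $r$ on $L^\infty$ and reproduces piecewise polynomials of degree less than $r$. By Taylor's theorem the integrand is $O(K^{-r})$. ∎

We also use the following consequence of $\min(x,\lambda)\le2x\log(1+\lambda/x)$:
$$Jx+\sum_{k>J}\lambda_k\le2\Psi(x)\qquad\text{for }J=\#\{k:\lambda_k\ge x\}.\tag{8}$$

### S.2 The pooled estimator

**Lemma 2.** *Under the conditions of Theorem 1, $\mathbb P(\|\hat V_i-V_i\|>e)\le7\delta$.*

*Proof.* Put
$$\nu_i=\mathbb E[\{Y_{ij}-\bar V_i(t_{ij})\}^2\mid\mathcal F_0],\qquad\beta=\frac1n\sum_{i=1}^n\|V_i-\bar V_i\|^2,\qquad R_i=X_i-\hat X_i.$$
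For small $c$, Lemma 1 and (7) give $\mathbb E\nu_i\le\epsilon+1/m$.

Let $\Omega_\ell$ be the event that $n^{-1}\sum_{i=1}^n\nu_i\le(\epsilon+1/m)/\delta$ and that the procedure reaches level $\ell$ with $n^{-1}\sum_{i\in I}|R_i|^2\le\epsilon_\ell$. Level $0$ refers to the output. Since $|X_i|\le1/2$, we have $\mathbb P(\Omega_L)\ge1-\delta$. We show that $\mathbb P(\Omega_\ell\setminus\Omega_{\ell-1})\le2p$.

*Noise bounds.* Condition on $\mathcal F_0$ and the earlier levels, and suppose that $\Omega_\ell$ holds. The rows of $D=\hat R-R$ are independent and centered. By orthogonality, $Y_{ij}-\hat X_i^\top B(t_{ij})$ has second moment $|R_i|^2+\nu_i$. Moreover,
$$\frac1n\sum_{i\in I}(|R_i|^2+\nu_i)\le\frac{q\eta}{1+K/n}.$$
By (3), for fixed $y$,
$$\frac1n\sum_{i\in I}\mathbb E(D_i^\top y)^2\le r^3K|y|_\infty^2\eta,\qquad\frac1{n^2}\sum_{i\in I}\mathbb E|D_i|^2\le r^2\eta.\tag{9}$$
The same bounds hold for $D'=\hat R'-R$, which is conditionally independent of $D$.

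*Feasibility.* If $|y|_\infty\le K^{-1/2}$, then $|y|\le\sqrt r$. Hence (F2) and (9) give
$$\mathbb E\sup_{|y|_\infty\le K^{-1/2}}\frac1n\sum_{i\in I}|D_i^\top y|\le r^{3/2}\sqrt\eta+2\sqrt r\cdot r\sqrt\eta=3r^{3/2}\sqrt\eta.$$
By Markov's inequality and (F1), $F=R$ is feasible in Step 1 with probability at least $1-p$.

From now on consider any feasible solution, and write $\Delta=\hat R-F$. Step 1 removes at most $pn$ subjects. On the remaining rows, (5) implies
$$n^{-1}|\Delta y|^2\le36r^3A^2\eta/p^3\lesssim\mu\qquad\text{if }|y|_\infty\le AK^{-1/2}.\tag{10}$$

*Leverage.* Removing subject $i$ in Step 2 multiplies $\det G$ by $1-n^{-1}W_i^\top G^{-1}W_i$. Each removal therefore lowers $\log\det(G/\mu)$ by more than $\Upsilon/(pn)$. This quantity starts at $\Upsilon$ and stays nonnegative, so at most $pn$ subjects are removed. Afterwards,
$$0\preceq H\preceq\mathbf I,\qquad H_{ii}\le\frac\Upsilon{pn},\qquad n^{-1}\|(\mathbf I-H)W\|_{\rm op}^2\le\frac\mu4.\tag{11}$$
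The last bound holds because a singular value $z$ of $W/\sqrt n$ becomes $\mu z/(z^2+\mu)$.

To bound $\Upsilon$, let $X_i^0=\int V_iB$. Since $W-X^0=F-R+(X-X^0)$, we have $n^{-1}\|W-X^0\|_F^2\le3(2\epsilon_\ell+\beta)$. Also
$$W^\top W\preceq2X^{0\top}X^0+2(W-X^0)^\top(W-X^0).$$
For positive semidefinite $P,P'$ we have $\log\det(\mathbf I+P+P')\le\log\det(\mathbf I+P)+\operatorname{tr}P'$. It follows that
$$\mu\Upsilon\le\mu\Upsilon_0+12\epsilon_\ell+6\beta,\qquad\Upsilon_0=\log\det\Big(\mathbf I+\frac2{n\mu}\sum_{i=1}^nX_i^0X_i^{0\top}\Big).\tag{12}$$
Unconditionally, $\mathbb EX_i^0X_i^{0\top}$ is a compression of the operator $(\mathbb E\theta_i^2)C$, so its $k$th eigenvalue is at most $\lambda_k/4$. Concavity of $\log\det$ gives $\mathbb E(\mu\Upsilon_0)\le\Psi(\mu)$.

*Variance.* The error after Step 3 is $HD'-(\mathbf I-H)X$. Condition also on the first block, so that $H$ is fixed and the cross term has mean zero. By (9), (11) and (12),
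$$\frac1n\mathbb E\|HD'\|_F^2\le\frac1n\sum_iH_{ii}\,\mathbb E|D_i'|^2\le\frac{r^2\eta\Upsilon}p=\frac{p^2\mu\Upsilon}{48}\le\mu\Upsilon_0+\beta+\frac{p\epsilon_\ell}4.\tag{13}$$

*Bias.* Let $J=\#\{k:\lambda_k\ge\mu\}$, let $\Phi$ be the projection onto the span of $\phi_1,\dots,\phi_J$, and put $y_k=\int\phi_kB$. Then $|y_k|\le1$, and Assumption 2 gives $|y_k|_\infty\le AK^{-1/2}$. Splitting each $\bar V_i$ by $\Phi$ yields
$$\|(\mathbf I-H)X\|_F^2\le\sum_{k\le J}|(\mathbf I-H)Xy_k|^2+\sum_{i=1}^n\|\bar V_i-\Phi\bar V_i\|^2.$$
Since $X=W+\Delta-D$, bounds (10) and (11) give
$$\frac1n\|(\mathbf I-H)X\|_F^2\lesssim J\mu+\frac1n\sum_{k\le J}|Dy_k|^2+\frac1n\sum_{i=1}^n\|V_i-\Phi V_i\|^2+\beta.\tag{14}$$
On the right we may restore the rows of $D$ removed at this level. By (9), the second term then has conditional mean $\lesssim J\mu$. The third term has unconditional mean at most $\sum_{k>J}\lambda_k$.

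*Contraction.* Let $\mathcal E$ be the value of $n^{-1}\sum_{i\in I}|R_i|^2$ after Step 3. Combining (8), (13), (14) and Lemma 1 gives, for a constant $M_1$,
$$\mathbb E[\mathcal E;\ \Omega_\ell,\ \text{Step 1 feasible}]\le M_1\{\Psi(\mu)+K^{-r}+\tau^2\}+p\epsilon_\ell/4.$$
As $L^2\le cN$, we have $q\gtrsim N/\ell^2$, and hence $\mu\lesssim\ell^8(2^\ell\epsilon+1/m)\xi$. By concavity of $\Psi$ and (7),
$$\Psi(\mu)+K^{-r}+\tau^2\lesssim c(\ell^{-2}2^\ell+\ell^8)\epsilon\lesssim c\,p\epsilon_\ell.$$
For small $c$ the expectation is at most $p\epsilon_\ell/2=p\epsilon_{\ell-1}$. Markov's inequality and the feasibility bound give $\mathbb P(\Omega_\ell\setminus\Omega_{\ell-1})\le2p$.

*Conclusion.* The values of $p$ sum to at most $\delta$, so $\mathbb P(\Omega_0)\ge1-3\delta$. On $\Omega_0$, at most $2\delta n$ subjects were removed and at most $\delta n$ others have $|R_i|^2>\epsilon/\delta$. Also $\mathbb P(\|V_i-\bar V_i\|^2>\epsilon/\delta)\le\delta$. Thus the claim holds on average over $i$. By exchangeability and the random relabeling, it holds for each $i$. ∎

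### S.3 The transport step

Write $\|w\|_0^2=q_0^{-1}\sum_jw(t_j)^2$, where the sum runs over the last $q_0$ visits.

**Lemma 3.** *Each $f\in\mathcal W$ is 1-Lipschitz in $x$. In the supremum norm, $\log\mathcal N(z)\lesssim1/z$. For all $S,T\in\mathcal T$,*
$$\sup_{f\in\mathcal W}\Big|\frac1{q_0}\sum_j\alpha_j\int\big[f\{\alpha_j,(\alpha_j\odot S)(u)\}-f\{\alpha_j,(\alpha_j\odot T)(u)\}\big]du\Big|=\|\alpha\|_0^2\,d_W(S,T).$$

*Proof.* The Lipschitz property is immediate and gives the inequality $\le$.

Let $S,T$ be as in the definition of $\mathcal W$, and consider a maximal interval on which $S\ne T$. For $\alpha\in[0,1]$, the maps $\alpha\odot S$ and $\alpha\odot T$ send it onto the same interval. There $f_{S,T}(\alpha,\cdot)$ has constant slope $\operatorname{sign}(S-T)$. Hence
$$f_{S,T}\{\alpha,(\alpha\odot S)(u)\}-f_{S,T}\{\alpha,(\alpha\odot T)(u)\}=\alpha|S(u)-T(u)|.$$
This gives equality for such pairs, and by density for all pairs.

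For the entropy bound, let $u(y)$, $y\in[0,2]$, solve $u+T(u)=y$, and put
$$P_0(y)=\int_0^{u(y)}\operatorname{sign}(S-T)\,du,\qquad P_1(y)=\int_0^{u(y)}\operatorname{sign}(S-T)\,dT.$$
The functions $u,P_0,P_1$ are 1-Lipschitz and vanish at zero. They determine $f_{S,T}$ through
$$f_{S,T}\big[\alpha,(1-\alpha)u(y)+\alpha\{y-u(y)\}\big]=(1-\alpha)P_0(y)+\alpha P_1(y).$$
If two triples are uniformly within $z$, the corresponding functions $f$ are uniformly within $2z$. Approximation on a grid covers the set of triples by $\exp\{O(1/z)\}$ balls of radius $z$. ∎

**Lemma 4.** *Let $\hat V$ be computed from the first $\lfloor N/2\rfloor$ visits of the subjects, and let $\tau^2+1/(Nm)\le\epsilon$. Suppose a nonrandom subspace $\mathcal G$ satisfies $\mathbb E\operatorname{dist}(V,\mathcal G)^2\le\epsilon$ and $\|w\|_\infty^2\le(\delta N/60)\|w\|^2$ for all $w\in\mathcal G$. Then, for a constant $M$, predictor (6) satisfies*
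$$\mathbb P(\mathcal L>M\epsilon)\le\mathbb P(\|\hat V-V\|>e)+5\delta.$$

*Proof.* Condition on $\mathcal F_0$ and $\hat V$. Outside an event of probability at most $\mathbb P(\|\hat V-V\|>e)+2\delta$,
$$\|\hat V-V\|\le e,\qquad\operatorname{dist}(V,\mathcal G)\le e,\qquad|\theta|^{-1}\le A/\delta.$$
If $\|\hat V\|\le24e/\sqrt\delta$, then $\mathcal L^{1/2}\le\|V\|/|\theta|\lesssim e$. Suppose therefore that $\|\hat V\|>24e/\sqrt\delta$.

Replacing $(U,T_0)$ by $(-U,T_0^{-1})$ leaves $T(t)$, $V$ and $\kappa$ unchanged. We may thus assume $s\theta>0$, so that $U=sV/|\theta|$. Since $(s\hat V-|\theta|)_+\le|\hat V-V|$, we have $0<\bar v\le|\theta|$. Put $\sigma_*=\bar v/|\theta|$ and $S_*=\sigma_*\odot T_0$. Where $\alpha(t)>0$, Proposition 1 gives
$$d_W\{\alpha(t)\odot S_*,T(t)\}\le\frac{|v(t)-sV(t)|}{|\theta|}\le\frac{|\hat V(t)-V(t)|+\{s\hat V(t)-\bar v\}_+}{|\theta|}.\tag{15}$$
The right side has $L^2$ norm at most $2e/|\theta|$.

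*Error in the empirical norm.* Let $d=d_W(\hat\sigma\odot\hat T_0,S_*)$. Lemma 3 and the minimizing property give $\|\alpha\|_0^2d\le2\mathcal D(S_*)$. Moreover,
$$\mathcal D(S_*)\le\frac1{q_0}\sum_j\alpha_j\big[d_W(\hat T_j,T_j^{(m)})+d_W\{T(t_j),\alpha_j\odot S_*\}\big]+\sup_{f\in\mathcal W}\Big|\frac1{q_0m}\sum_{j,k}\alpha_j\{f(\alpha_j,x_{jk})-\mathbb Ef(\alpha_j,x_{jk})\}\Big|.$$
Here the $x_{jk}$ are the draws, and the expectation is also conditional on the times. The last term is absent if $m=\infty$.

By Hoeffding's inequality, the process in the last term has sub-Gaussian increments for the metric $\|\alpha\|_0(q_0m)^{-1/2}\|f-f'\|_\infty$. By (F3) and Lemma 3, its expected supremum is $\lesssim\|\alpha\|_0(Nm)^{-1/2}$. Apply the Cauchy–Schwarz inequality and (15) to the first sum, and then Markov's inequality. Outside a further event of probability $\delta$,
$$\|\alpha\|_0\,d\lesssim\tau+e+(Nm)^{-1/2}\lesssim\sqrt\epsilon.\tag{16}$$

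*Comparison of norms.* Let $w$ be the projection of $sV$ onto $\mathcal G$. Then $\|v-w_+\|\le3e$, $\|w\|\le2\|\hat V\|$ and
$$\|w_+\|\ge\|\hat V\|/\sqrt2-4e\ge\|\hat V\|/2.$$
Consequently $\|w_+\|_\infty^2\le16(\delta N/60)\|w_+\|^2$. Chebyshev's inequality gives $\|w_+\|_0\ge\|w_+\|/2$ with probability at least $1-\delta$. Markov's inequality gives $\|v-w_+\|_0\le3e/\sqrt\delta$ with probability at least $1-\delta$. On both events $\|v\|_0\ge\|\hat V\|/8$, so (16) yields $d\|\hat V\|/\bar v\lesssim\sqrt\epsilon$.

*Conclusion.* Comparing distances to $\mathrm{id}$ gives $\kappa|\hat\sigma-\sigma_*|\le d$, and hence $\sigma_*d_W(\hat T_0,T_0)\le2d$. Since $U=\sigma_*sV/\bar v$, Proposition 1 implies
$$d_W\{\hat T(t),T(t)\}\le\frac{d\,|\hat V(t)|}{\bar v}+\frac{|\hat V(t)-V(t)|}{|\theta|}+\frac{2d\,|V(t)|}{\bar v}.$$
The right side has $L^2$ norm $\lesssim\sqrt\epsilon$. ∎

### S.4 Upper bounds

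*Proof of Theorem 1.* Let $\mathcal G$ be spanned by the $J$ eigenfunctions with $\lambda_k\ge\epsilon\xi$. By (8) and the term $\ell=1$ in (7),
$$J\epsilon\xi+\sum_{k>J}\lambda_k\le4c\epsilon.$$
Thus $\mathbb E\operatorname{dist}(V,\mathcal G)^2\le4c\epsilon$, and $\|w\|_\infty^2\le A^2J\|w\|^2\le4cA^2N\|w\|^2$ on $\mathcal G$. For small $c$, Lemmas 2 and 4 give the result. ∎

*Proof of Corollary 1.* Take $\epsilon$ to be a large multiple of the stated bound. If $\epsilon>1/2$, any predictor will do, since $\mathcal L_i\le1$. Otherwise $L\lesssim\log(2K)$ and $1/(\epsilon\xi)\le K^rN$. As $\lambda_1\le1$, we have $\Psi(x)\le Jx\log(1+1/x)+\sum_{k>J}\lambda_k$. Therefore
$$\Psi(\xi/m)\le\frac{J\xi\log(2Nm)}m+\sum_{k>J}\lambda_k,\qquad\ell^{10}2^{-\ell}\Psi(2^\ell\epsilon\xi)\lesssim\epsilon J\xi\log^{11}(2KN)+\sum_{k>J}\lambda_k.$$
These bounds give (7). The hypothesis and $J\xi\ge1/N$ give $L^2\le cN$. ∎

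*Proof of Theorem 2.* We first fix $\delta$ and treat the two terms of the minimum in (2).

*Pooled estimator.* Take $\epsilon=M_2\{\rho_b(N)+\rho_\gamma(nN)+\tau^2\}$ with $M_2$ large, and $K=\lceil(5/(c\epsilon))^{1/r}\rceil$. We may assume $\epsilon\le1/2$. Then $N\ge M_2^{1/b}$ and $L\le1+b\log_2N$, so $L^2\le cN$.

The inequality $\epsilon\ge M_2\rho_s(x)$ implies $x^{-1}\le(\epsilon/M_2)^{1/s}\min(1,m\epsilon)$. Since $1/\gamma=1/r+1/b$, we obtain
$$\xi=\frac1N+\frac K{nN}\le c_2\,\epsilon^{1/b}\min(1,m\epsilon),$$
where $c_2\to0$ as $M_2\to\infty$. In particular, $1/(Nm)\le c_2\epsilon$. Also
$$\Psi(x)\le x\int_0^\infty\log(1+Au^{-a}/x)\,du\lesssim x^{b/a}.$$
It follows that
$$\Psi(\xi/m)\lesssim c_2^{b/a}\epsilon,\qquad\ell^{10}2^{-\ell}\Psi(2^\ell\epsilon\xi)\lesssim\ell^{10}2^{-\ell/a}c_2^{b/a}\epsilon.$$
The factor $\ell^{10}2^{-\ell/a}$ is bounded. Hence (7) holds for large $M_2$, and Theorem 1 applies.

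*Separate estimator.* Let $e_l=\mathbb E\|\hat V_i-V_i\|^2$ after round $l$, with $e_{-1}\le1$. The spaces are nested, so the conditional mean of the new estimate is $\bar V_i$ at resolution $2^l$. By (3) and Lemma 1, for a constant $M_3$,
$$e_l\le M_3(2^{-rl}+\tau^2)+\frac{2r^2}Q\Big(e_{l-1}+2\tau^2+\frac1{2m}\Big).$$
If $Q\ge2^{r+2}r^2$, iteration gives a final error $\lesssim K^{-r}+\tau^2+K/(Nm)$.

Let $K$ be the largest power of two not exceeding $\min\{c_3N,(Nm)^{1/(r+1)}\}$, with $c_3$ small. If there is none, $N$ is bounded and the claim is trivial. Otherwise the error is $\lesssim\rho_r(N)+\tau^2$. Take $\epsilon$ to be a large multiple of this rate and $\mathcal G$ to be the span of $B_K$. Markov's inequality and Lemma 4 give the bound, with no condition on the eigenvalues. We use whichever of the two estimators has the smaller rate.

*Unknown $\kappa$.* Define $\bar v$ and $v$ for each sign $s$ separately. On $\{s\hat V>0\}$, predict $\mathrm{id}$ if $\|v\|^2\le1/(\delta N)$. Otherwise predict $\alpha(t)\odot\hat S$, where $\hat S$ minimizes $\mathcal D$ over all of $\mathcal T$. On $\{\hat V=0\}$ predict $\mathrm{id}$, at a cost of at most $e/|\theta|$ in root loss.

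In the first case the root loss on $\{s\hat V>0\}$ is at most $(\|v\|+2e)/|\theta|$. In the second, (15) and (16) hold with $d=d_W(\hat S,S_*)$. Since $v\le|\theta|\le1/2$, Chebyshev's inequality gives $\|\alpha\|\le2\|\alpha\|_0$ with probability at least $1-\delta$. The root loss on this set is then at most $2\|\alpha\|_0d+2e/|\theta|$. Hence $\mathcal L\lesssim\epsilon+1/N$ with probability $1-O(\delta)$.

*Removing the dependence on $\delta$.* We use a device from Devroye et al. (2016). The above provides predictors $\hat T^{[k]}$, $k\ge1$, whose root loss exceeds $\varrho_k$ with probability at most $2^{-k}$. Here $\varrho_k^2$ is a known constant times the rate, and we may take $\varrho_k\uparrow\infty$. Select the smallest $k$ such that $\hat T^{[k]}$ is within $2\varrho_{k'}$ of $\hat T^{[k']}$, in the root loss metric, for all $k'\ge k$. For any $k_0$, with probability at least $1-2^{1-k_0}$, the selected index is at most $k_0$ and the root loss is at most $3\varrho_{k_0}$. ∎

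### S.5 Lower bounds

*Proof of Theorem 3.* Choose $z>0$ so that $T_0(u)=\{1-\exp(-zu)\}/\{1-\exp(-z)\}$ has $\theta(T_0)=d_W(T_0,\mathrm{id})=\kappa$, and let all $T_{i0}=T_0$. The density of $(\alpha\odot T_0)\#\mathrm{Unif}$ is bounded below, and it is Lipschitz in $\alpha$ on each of $[-1,0]$ and $[0,1]$. For multipliers of the same sign, the Kullback–Leibler divergence of one draw is therefore $\lesssim(\alpha-\alpha')^2$.

Let $s_i$ be independent random signs. It suffices to prove the bounds $\tau^2$ and $\rho^*$ separately.

*The term $\tau^2$.* Compare $U_i\equiv s_i/2$ with $U_i\equiv s_i(1/2+\tau/4)$. Generate the draws in both models from the same uniform variables. In both, report the empirical quantile function from the first model. Assumption 3 holds and the data coincide, while the trajectories are at distance $\kappa\tau/4$. In one of the models, $\mathcal L_i\ge(\kappa\tau/8)^2$ with probability at least $1/2$.

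*Two cases for $\rho^*$.* From now on $\hat T_{ij}=T_{ij}^{(m)}$. Let $\epsilon=c_4\rho^*\le2c_4$ with $c_4$ small, and put $N_\epsilon=N\min(1,m\epsilon)$. For $s\in\{r,b,\gamma\}$, the inequality $\epsilon\le2c_4\rho_s(x)$ implies $x\min(1,m\epsilon)\le c_5\epsilon^{-1/s}$, where $c_5\to0$ as $c_4\to0$. Hence $N_\epsilon\le c_5\epsilon^{-1/r}$, and one of the following holds.

- Case I: $N_\epsilon\le c_5\epsilon^{-1/b}$. Let $J=K$ be the largest power of two not exceeding $\epsilon^{-1/\max(r,b)}$.
- Case II: $N_\epsilon>c_5\epsilon^{-1/b}$ and $nN_\epsilon\le c_5\epsilon^{-1/r-1/b}$. Then $b>r$ and $n\le\epsilon^{-1/r}$. Let $J=\lfloor\epsilon^{-1/b}\rfloor$ and $K=\lfloor\epsilon^{-1/r}\rfloor$.

*Admissible processes.* Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. For $x\in\mathbb R^K$, put
$$\iota(x)(t)=\sum_kx_k\psi(2Kt-k+1).$$
This function is supported in $[0,1/2]$, and $\|\iota(x)\|^2=c_\psi|x|^2/K$ with $c_\psi=\|\psi\|^2/2$.

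Let $U_i=s_i\{1/2+\sqrt\epsilon\,\iota(\zeta_i)\}$, with i.i.d. symmetric vectors $\zeta_i$ independent of the signs. Suppose that
$$\sqrt\epsilon\,|\zeta_i|_\infty\le\frac14,\qquad\mathbb E\zeta_i\zeta_i^\top=\Sigma:=\frac KJ\sum_{l\le J}\beta_lo_lo_l^\top,\qquad|o_l|_\infty\le\frac3{\sqrt K},\tag{17}$$
where the $o_l$ are orthonormal and the $\beta_l$ are bounded.

The entries of $\Sigma$ are then bounded, so the derivatives of $C$ up to order $r$ are $O(1+\epsilon K^r)=O(1)$. The eigenfunctions are $1$ and $(K/c_\psi)^{1/2}\iota(o_l)$, which are uniformly bounded. The eigenvalues are $1/4$ and $c_\psi\epsilon\beta_l/J\lesssim J^{-a}$. Thus the model belongs to $\mathcal P$ for large $A$.

In Case I, let $\zeta_i$ consist of independent random signs. Then (17) holds with $\beta_l=1$ and the normalized Hadamard basis.

*Construction for Case II.* Draw a $J\times K$ matrix $\omega$ of independent random signs. Apply Gram–Schmidt to its rows $\omega_l$ to obtain $o_1,o_2,\dots$.

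Suppose $o_1,\dots,o_{l-1}$ satisfy the bound in (17), and let $P$ be the projection onto their span. The $k$th coordinate of $P\omega_l$ is a weighted sum of independent signs with variance $P_{kk}\le9J/K$. By Hoeffding's inequality, $|P\omega_l|_\infty\le1/2$ except with probability $2K\exp\{-K/(72J)\}$. On this event all coordinates of $\omega_l-P\omega_l$ have modulus in $[1/2,3/2]$, so $|o_l|_\infty\le3/\sqrt K$.

The ratio $K/J$ grows as a power of $1/\epsilon$. For small $c_4$, a union bound and (F4) therefore show that, with probability at least $0.99$, all $o_l$ satisfy the bound and $\|\omega\|_{\rm op}^2\le M_0K$. Call such $\omega$ good.

In the *ideal model*, $\zeta_i=\pm\omega_{l_i}$ with a random sign and a uniform label $l_i\in\{1,\dots,J\}$. For good $\omega$ we modify this model on a rare event to obtain (17) with $\beta_l=M_0$. Let $p=1/(100n)$ and diagonalize
$$\Sigma-(1-p)\omega^\top\omega/J=\sum_{l\le J}\sigma_lz_lz_l^\top,\qquad0\le\sigma_l\lesssim K/J.$$
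The unit vectors $z_l$ lie in the span of the $o_l$, so $|z_l|_\infty^2\le9J/K$. With probability $p$, replace $\zeta_i$ by $\pm(J\sigma_l/p)^{1/2}z_l$, with a random sign and $l$ uniform. The second moment is now exactly $\Sigma$, and
$$\epsilon|\zeta_i|_\infty^2\lesssim\epsilon nJ\le\epsilon^{1-1/r-1/b}.$$
This is small because $b>r\ge2$, so (17) holds. With probability at least $0.99$, none of the $n$ subjects is modified.

*Testing.* We use Assouad's argument, in the model of Case I or in the ideal model of Case II with random $\omega$. Reveal the $s_i$ and, in Case II, all labels and attached signs. Given a predictor, guess $\zeta_{ik}$ by the sign of the inner product of $s_i\theta\{\hat T_i(\cdot)\}/\kappa-1/2$ with the $k$th bump. Each wrong guess contributes at least $\kappa^2c_\psi\epsilon/K$ to $\mathcal L_i$.

Condition on the times and on all other sign variables. Flipping $\zeta_{ik}$ in Case I, or $\omega_{l_ik}$ in Case II, affects some number $\nu$ of visits. In Case I, $\mathbb E\nu\le N/K$. In Case II, $\mathbb E\nu\le(1+n/J)N/K$. In both cases $\min(1,m\epsilon)\,\mathbb E\nu\lesssim c_5$.

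The two conditional laws coincide if $\nu=0$, and for finite $m$ their divergence is $\lesssim m\epsilon\nu$. By Pinsker's inequality, their mean total variation distance is
$$\lesssim\min\{\mathbb E\nu,\ (m\epsilon\,\mathbb E\nu)^{1/2}\},$$
and hence at most $1/2$ for small $c_5$. Each guess is therefore wrong with probability at least $1/4$.

It follows that at least $K/8$ guesses are wrong with probability at least $1/7$. On that event $\mathcal L_i\ge\kappa^2c_\psi\epsilon/8$. In Case II, restricting to good $\omega$ and passing to the modified model costs probability at most $0.02$. Since $1/7-0.02>1/10$, the first claim follows.

*Prescribed eigenvalues.* Let $a>r+1$. Take a smooth $\varphi$ supported in $(1/2,3/4)$ with $\|\varphi\|=1$, and put
$$g_k(t)=\varphi(t)\cos\Big(2\pi k\int_0^t\varphi^2\Big),\qquad\chi_k(t)=g_k(t)-g_k(t-1/4).$$
The $\chi_k$ are orthonormal, have integral zero and are supported in $[1/2,1]$. Their $j$th derivatives are $O(k^j)$.

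Add to $s_iU_i$ the process $\sum(c_0k^{-a})^{1/2}\varepsilon_{ik}\chi_k$, where the $\varepsilon_{ik}$ are independent signs and the sum runs over $k\ge2$ outside $(J,2J]$. For small $c_0$ this process is bounded by $1/4$. Its covariance has $r$ bounded derivatives, since $\sum k^{r-a}<\infty$.

In (17), choose $\beta_l=c_0(J+l)^{-a}J/(c_\psi\epsilon)$. After reducing $J$ by a constant factor, keeping $K=J$ a power of two in Case I, these numbers are bounded and at least $\max(1,M_0)$. The modification above realizes this $\Sigma$ in Case II. It does so in Case I with $\omega^\top\omega/J$ replaced by $\mathbf I$ and $p=1/100$. There the other subjects are independent of subject $i$, so only its own modification matters.

The eigenvalues are now $1/4$ and $c_0k^{-a}$ for $k\ge2$. After revealing the $\varepsilon_{ik}$ and reducing $c_4$, the testing argument is unchanged. ∎

Corollary 2 follows from Theorems 2 and 3 by equating $\rho_\gamma(nN)$ with $\rho_r(N)$ and with $\rho_b(N)$.
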